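# Tree Knapsack with Linearly Varying Benefits: Nearly Tight Bounds on the Number of Breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplifying a scene graph under a resource limit is a tree knapsack problem whose benefits change as the viewer moves. We ask how often the optimal simplification can change when the resource costs are fixed nonnegative integers and each benefit is an affine function of one parameter. Let $N$ be the number of nodes and impostors plus the capacity. Without a capacity the number of changes is linear, and with one the general bound for dynamic programs gives $N^{O(\log N)}$. We show that the worst case is $\exp((\log N)^{3/2+o(1)})$. The upper bound is $N^{O(\sqrt{\log N\log\log N})}$, and it allows impostors and the scene completeness condition. The lower bound is $N^{\Omega(\sqrt{\log N/\log\log N})}$, and it already holds with unit costs and no impostors.

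## 1. Introduction

The tree knapsack problem (TKP) asks for a rooted subtree of maximum benefit whose resource cost is at most a capacity $R$. Cho and Shaw [8] solve it in time $O(nR)$ on a tree with $n$ nodes. Correa, Marsic and Sun [9] obtain the same time for the exclusive multiple choice tree knapsack problem (EMCTKP), in which a subtree may be replaced by an *impostor*. In their application the benefits follow the viewer's focus of attention, so the problem is solved repeatedly along a path. They exploit the coherence of successive instances with a heuristic.

This leaves open how much coherence the optimal solutions have. We study the simplest kind of motion, in which every benefit is an affine function of time. The optimal value is then convex and piecewise linear. Its number of pieces is the number of simplifications needed to stay optimal throughout the motion.

Write $N=n+R$, where $n$ counts nodes and impostors and the costs are nonnegative integers. We prove two results.

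1. There are TKP instances with unit costs and $N^{\Omega(\sqrt{\log N/\log\log N})}$ pieces.
2. Every EMCTKP instance has at most $N^{O(\sqrt{\log N\log\log N})}$ pieces, whatever the real coefficients of its benefits.

The logarithm of the worst case is therefore determined up to a factor $O(\log\log N)$.

The closest earlier work lies on either side of this problem. Carlson and Eppstein [5] show that the best rooted subtree changes at most $2n$ times if there is no capacity. Eppstein [12] extends this to series-parallel orders. With a capacity, the dynamic program is a path problem on $O(nR)$ states, so Gusfield's bound [16] gives $N^{O(\log N)}$ pieces. That bound is tight for general graphs [7, 22] and for planar graphs [15]. Our results show that one cardinality constraint makes the subtree problem superpolynomial, but that a knapsack constraint never makes it as complex as a general path problem.

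For the ordinary knapsack problem, Carstensen [6] obtains exponentially many pieces using large weights. Eben-Chaime [10] finds the pieces in time $O(nR)$ each, and Holzhauser and Krumke [18] show that polynomially many solutions suffice for approximation. Hrubeš and Yehudayoff [19] study such counting questions in terms of planar shadows of polytopes.

Section 2 defines the problem and states the theorems. Sections 3 and 4 prove the lower and upper bounds, and Section 5 concludes. Logarithms are to base 2.

## 2. Application Background and Definition of Parametric EMCTKP

A scene is a rooted tree. A node may have impostors, each of which is a substitute for its whole subtree. Every node and impostor has a nonnegative integer *cost* and a *benefit* that is an affine function of a real parameter $t$. Such benefits arise, for example, when importance values are interpolated between two viewpoints.

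**DEFINITION 1.** A *simplification* consists of a set of nodes that is closed under taking parents, together with some impostors. At most one impostor may be chosen for each unselected node that is the root or has a selected parent. No other impostors may be chosen. The *scene completeness condition* (SCC) of [9] requires an impostor for every such node. A simplification is *feasible* if its total cost is at most $R$.

**DEFINITION 2.** Let $V(t)$ be the largest benefit of a feasible simplification at time $t$. A *piece* is a maximal interval on which $V$ is affine.

We assume that a feasible simplification exists. TKP is the case with no impostors and no SCC.

**THEOREM 1.** *For every sufficiently large $n$ there is a TKP instance with at most $n$ nodes, all of cost 1, for which $V$ has $n^{\Omega(\sqrt{\log n/\log\log n})}$ pieces on $[0,1]$. Its benefits have integer coefficients and are positive on $[0,1]$.*

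**THEOREM 2.** *For every EMCTKP instance with affine benefits, with or without SCC, $V$ has at most $N^{O(\sqrt{\log N\log\log N})}$ pieces, where $N=n+R$.*

The method of Eisner and Severance [11] finds all pieces in a given interval by solving $O(1)$ ordinary instances per piece. Hence the bound of Theorem 2 also bounds the number of arithmetic operations needed to precompute an entire motion.

Both proofs minimize *loss*, which is negated benefit. Other notation is local to each section.

## 3. The Lower Bound

We first construct a tree whose nodes have vectors of integers as weights. Section 3.3 converts these into costs.

The parameter $t$ will encode $h^2$ digits, and the optimal subtree will display all of them. As in [7, 22], digits are selected by quadratic losses at decreasing scales. Copies of a digit are kept consistent by weights $(a,a^2)$, a use of convexity that goes back to Behrend [2].

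Giving each digit its own weight coordinates would make the capacity too large. Instead, $h$ digits share each pair of coordinates. The hierarchy makes this possible: below each node we hang subtrees that recompute the coarser digits and cancel their interference.

### 3.1. THE CONSTRUCTION

Fix integers $h,k\ge2$ and put $H=h^2$. Digit $i\in\{1,\dots,H\}$ has *level* $\ell(i)=\lceil i/h\rceil$ and *column* $i\bmod h$. We write $i\equiv j$ if the columns agree. For a small rational $\varepsilon>0$ and for $x\in\{1,\dots,k\}^H$, put
$$u_i=\varepsilon^{2i},\qquad \kappa_i=\varepsilon^{4i+1},\qquad t(x)=\sum_i u_ix_i .$$

A *type* $\sigma$ is a pair $(i,\text{decoder})$ or $(i,\text{reader})$. If $i>h$, then $\sigma^-$ is the type of the same kind for digit $i-h$.

Weights lie in $\mathbb Z^{5h}$. There are two coordinates for each column, one for each level and one for each type of level 1. Let $\psi_i(a)$ equal $(a,a^2)$ in the coordinates of the column of $i$, and zero elsewhere. Let $e_\ell$ and $e_\sigma$ be the unit vectors of the remaining coordinates. A statement in square brackets stands for 1 if it is true and 0 otherwise.

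**DEFINITION 3.** A *gadget* of type $\sigma$, for digit $i$ and with function $f:\{1,\dots,k\}\to\mathbb Q$, consists of $k$ sibling nodes, called *options*, and their subtrees. Option $a$ has
$$\text{weight}\quad g_\sigma\psi_i(a)+e_{\ell(i)}+[i\le h]\,e_\sigma,$$
$$\text{loss}\quad f(a)+c_\sigma+[\sigma\text{ is a decoder}]\,(u_i^2a^2-2tu_ia),$$
where the constants $g_\sigma,c_\sigma$ are specified below. The children of option $a$ are the options of the following gadgets.

(a) For each digit $j$ of an earlier level, a decoder for $j$ with function
$$z\mapsto [j\equiv i]\,g_\sigma\kappa_j(2za-a^2)+[\sigma\text{ is a decoder}]\,2u_iu_jaz .$$

(b) If $\sigma$ is a decoder, then for each $j<i$ of the same level, a reader for $j$ with function $z\mapsto2u_iu_jaz$.

(c) If $i>h$, a gadget of type $\sigma^-$ with the zero function.

The root of the tree has zero weight and zero loss. It carries one gadget of every type, with the zero function.

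Let $S_x$ be the subtree that starts at the root and takes exactly option $x_i$ in every gadget for digit $i$ that it reaches. The number $n_\sigma\ge1$ of gadgets of type $\sigma$ that it reaches depends only on $h$ and $\sigma$. Set
$$g_{(i,\text{reader})}=n_{(i,\text{decoder})},\qquad g_{(i,\text{decoder})}=-n_{(i,\text{reader})} .$$
The terms $\psi_i(x_i)$ then cancel, so all the subtrees $S_x$ have the same weight $w^*$.

Define the *margin* $m_\sigma$ to be $u_i^2$ for a decoder and $g_\sigma\kappa_i$ for a reader. Finally, set
$$c_\sigma=-\tfrac12m_\sigma+\tfrac12\sum_{\sigma'}m_{\sigma'},$$
where $\sigma'$ ranges over the types attached to an option of $\sigma$ in (b) and (c). The tree does not depend on $x$.

### 3.2. ANALYSIS

**PROPOSITION 1.** *If $\varepsilon$ is small enough then, for every $x$, the subtree $S_x$ is the unique rooted subtree of weight $w^*$ with minimum loss at time $t(x)$.*

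*Proof.* Constants in $O(\cdot)$ depend only on $h$ and $k$. Fix $x$ and let $t=t(x)$. We choose multipliers $\theta\in\mathbb R^{5h}$ such that $S_x$ uniquely minimizes the *adjusted loss*, that is, loss plus $\theta\cdot\text{weight}$, over all subtrees containing the root. This implies the proposition.

Choose the column multipliers so that
$$\theta\cdot\psi_i(a)=\sum_{j\equiv i}\kappa_j(a^2-2x_ja).$$
For a type $\sigma$ with digit $i$, put
$$q_\sigma(a)=g_\sigma\sum_{j\equiv i,\ j\ge i}\kappa_j(a^2-2x_ja)+[\sigma\text{ is a decoder}]\Big(u_i^2a^2-2u_ia\sum_{j\ge i}u_jx_j\Big).$$
For decoders and readers alike,
$$q_\sigma(a)=m_\sigma\big(a^2-2x_ia+O(\varepsilon)\big).\tag{1}$$

Next define numbers $\eta_\sigma$, going from the last level to the first. On level $h$ let $\eta_\sigma=0$. Once a level has been treated, consider for each of its types the quantity
$$\eta_\sigma-q_\sigma(x_i)-\sum_{\sigma'\text{ in (b)}}\eta_{\sigma'} .\tag{2}$$
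If $i>h$, let (2) be $\eta_{\sigma^-}$. If $i\le h$, let it be the multiplier of $e_\sigma$.

On level $\ell$, each $\eta_\sigma$ is a bounded integer combination of values $q_{\sigma'}(\cdot)$ from later levels, so it is $O(\varepsilon^{4\ell h+4})$. Since $m_\sigma\ge\varepsilon^{4\ell h+1}$, we get $\eta_\sigma=O(\varepsilon m_\sigma)$.

Put $\lambda_\sigma=\eta_\sigma-m_\sigma/2$. Let the multiplier of $e_\ell$ be minus the sum of $\lambda_\sigma$ over the decoder types of the levels before $\ell$. This completes the choice of $\theta$.

We claim that a gadget of type $\sigma$ with function $f$, whose parent is selected, contributes at least $f(x_i)+\lambda_\sigma$ to the adjusted loss. Moreover, equality holds exactly when the selection inside the gadget follows $x$.

We use induction on $i$. Suppose that option $a$ is selected, and apply the claim to the gadgets below it.

- The functions in (a) and (b) cancel the terms with $j<i$ in $g_\sigma\,\theta\cdot\psi_i(a)$ and, for a decoder, those in $-2tu_ia$.
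- The multiplier of $e_{\ell(i)}$ cancels the values $\lambda$ of the gadgets in (a).
- By (2), the remaining constants add up to $\lambda_\sigma-q_\sigma(x_i)$.

Thus the least adjusted loss of option $a$ with its descendants is
$$f(a)+q_\sigma(a)-q_\sigma(x_i)+\lambda_\sigma .\tag{3}$$
In Definition 3, a decoder for digit $i$ always receives a function of size $O(\varepsilon^{4i+1})$, and a reader receives one of size $O(\varepsilon^{4i+2})$. In both cases $f=O(\varepsilon m_\sigma)$. By (1), the value (3) is therefore
$$m_\sigma\big((a-x_i)^2-\tfrac12+O(\varepsilon)\big).$$
For small $\varepsilon$ this is negative if $a=x_i$ and positive otherwise. The unique best choice is to select option $x_i$ alone, and (3) then equals $f(x_i)+\lambda_\sigma$.

This proves the claim. Applying it to the gadgets at the root completes the proof. ∎

### 3.3. HANDLING THE RESOURCE CONSTRAINT

*Proof of Theorem 1.* An option carries at most $H$ gadgets, and a path from the root meets at most two gadgets of each level. The tree therefore has height at most $2h$ and at most $4(Hk)^{2h}$ nodes. All $S_x$ have the same number $A\le4H^{2h}$ of nodes. Every weight coordinate of a node has absolute value at most $Ak^2$.

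Put $\beta=10A^2k^2$. Give a node $v$ of weight $(w_0,\dots,w_{5h-1})$ the cost
$$r_v=\beta^{5h}+\sum_lw_l\beta^l ,$$
and let $R$ be the common cost of the subtrees $S_x$. We have $|r_v-\beta^{5h}|\le\beta^{5h}/(5A)$, so a set of cost exactly $R$ has exactly $A$ nodes. Its weight differs from $w^*$ by less than $\beta$ in each coordinate, and must therefore equal $w^*$.

Give $v$ the benefit $\Lambda r_v$ minus its loss. Choose the integer $\Lambda$ so large that, on $[0,1]$, all benefits are positive and every subtree of cost less than $R$ is worse than every $S_x$. Then clear denominators.

For small $\varepsilon$ we have $t(x)\in(0,1)$, and by Proposition 1 the unique optimum at $t(x)$ is $S_x$. Hence $V$ has at least $k^H$ pieces on $[0,1]$.

To obtain unit costs, replace each $v$ by a path of $r_v$ nodes. Put the benefit and the children of $v$ at the lower end of the path, and then add 1 to the benefit of every node. A feasible subtree now earns the benefit of its completed paths plus its own size, which is at most $R$. So the expansion of $S_x$ remains the unique optimum at $t(x)$.

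Take $k=h^h$. The final tree has at most $8\beta^{5h}(Hk)^{2h}=2^{O(h^2\log h)}$ nodes, and there are at least $2^{h^3\log h}$ pieces. Choosing $h$ to be a small constant multiple of $\sqrt{\log n/\log\log n}$ proves the theorem. ∎

We may also fix $h$, let $k$ grow and omit the passage to unit costs. Then $N=O(k^{10h})$, so trees of constant height $2h$ already have $\Omega(N^{h/10})$ pieces.

## 4. The Upper Bound

The optimal subtrees of Section 3 are explained by roughly $\sqrt{\log N}$ multipliers. We show that a similar statement holds for every instance. Outside a few root paths, an optimal solution agrees with a greedy procedure that has roughly $\sqrt{\log N}$ real parameters. We count the greedy procedures geometrically, and then count the possible behavior on the exceptional paths.

### 4.1. REDUCTION TO BALANCED FORMULAS

**DEFINITION 4.** A *formula* is a binary tree with AND and OR nodes. Each leaf has an integer weight and a loss that is affine in $t$. The only *solution* of a leaf is the set consisting of that leaf. A solution of an AND node is a union of solutions of its two children. A solution of an OR node is a solution of one child. Weights and losses of leaves add up. A node $u$ is *active* in a solution $y$ if the part $y_u$ of $y$ below $u$ is nonempty.

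An EMCTKP instance gives a formula of size $O(n)$, with costs as weights. At a tree node we take the OR of the following: a leaf of zero weight and loss, the impostors, and the AND of the node with the formulas of its children. For SCC we omit the zero leaf. We may cap all costs at $R+1$.

Brent's restructuring [4] gives a formula of depth $O(\log n)$ whose solutions have the same set of (weight, loss function) pairs. It uses only the commutative semiring laws, which hold for unions and Minkowski sums of sets.

Let $M=2n(R+1)+1$, an odd number exceeding the weight of every solution. Let $d=O(\log N)$ be an integer, larger than a suitable absolute constant, such that the depth is at most $d$ and $M\le2^d$. Put
$$Q=2^{\lceil\sqrt{d\log d}\rceil},\qquad s=\lfloor d/\log Q\rfloor,\qquad K=Q^2d^{4s+6}.$$
Then $s=\Theta(\sqrt{d/\log d})$ and $\log K=O(\sqrt{d\log d})$.

Choose a *sample time* in the interior of each piece. Perturb the constant terms of the losses so that, at each sample time, the losses of the leaves are linearly independent over $\mathbb Q$. If the perturbation is small, the best feasible solution at a sample time was also optimal before it. These *sample solutions* are therefore distinct, and it suffices to count them.

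From now on weights are taken in $\mathbb Z_M$. At its own time, each sample solution has strictly smaller loss than every other solution of the same weight.

### 4.2. REMOVING SHORT CYCLES

Fix a sample solution $y$ and its time. A *move* at an active node $u$ replaces $y_u$ by another solution of $u$. Its *effect* is the pair $(\delta,\gamma)\in\mathbb Z_M\times\mathbb R$ of changes in weight and loss.

**DEFINITION 5.** A *bad cycle* is a nonempty sequence of at most $K$ pairs $(\delta,\gamma)$, with repetitions allowed, such that $\sum\delta=0$ and $\sum\gamma\le0$. A set of pairs is *acyclic* if no bad cycle can be formed from it.

A bad cycle of moves does not contradict optimality, because its moves may be incompatible or repeated. However, many disjoint bad cycles can be recombined into a real improvement. We use two known results.

- (Erdős and Rado [13]) Among more than $L!(K-1)^L$ sets of size $L$, there are $K$ whose pairwise intersections are all equal.
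- (Alon [1]) Suppose that each member of a finite family is a union of at most $K$ closed intervals, and that no $\nu+1$ members are pairwise disjoint. Then some $2K^2\nu$ points meet all members.

The first result was applied to equal subset sums in [14].

**PROPOSITION 2.** *There is a set $Z$ of at most $4K^5d^2$ leaves such that the effects of all moves at active nodes with no leaf of $Z$ below them form an acyclic set.*

*Proof.* Every move adds a leaf outside $y$, and no move removes such a leaf. By linear independence, a bad cycle of moves therefore has strictly negative total loss.

Number the leaves from left to right, so that each node corresponds to an interval. The *span* of a cycle of moves is the union of the intervals of their nodes. Put $L=Kd$ and $\nu=2KL^2$, and suppose that there are $\nu$ bad cycles with disjoint spans.

Pad each of them to length $K$ with null moves, and list its weight changes as a vector in $\mathbb Z_M^K$. There are at least $(2KL)^L$ sets of $L$ cycles, and their vector sums take at most $M^K\le2^L$ values. Thus at least $(KL)^L$ of these sets have the same sum. Apply the result of Erdős and Rado and delete the common intersection. This gives disjoint nonempty sets of cycles $I_1,\dots,I_K$ with the same vector sum $(z_1,\dots,z_K)$. Since each cycle has weight zero, $\sum_lz_l=0$.

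For $j\in\mathbb Z_K$, modify $y$ as follows: for every $l$, apply move number $l+j\pmod K$ of every cycle in $I_l$. These moves lie in disjoint subtrees, so the result is a solution. Its weight differs from that of $y$ by $\sum_lz_{l+j}=0$.

As $j$ varies, every move of every cycle in $I_1\cup\dots\cup I_K$ is used exactly once. Hence some $j$ decreases the loss, a contradiction.

By Alon's theorem, $2K^2\nu=4K^5d^2$ points meet all spans. The intervals have integer endpoints, so the points can be taken to be leaves. ∎

### 4.3. PRICING AN ACYCLIC SET

For $z\in\mathbb Z_M$, let $\langle z\rangle$ be the representative of $z/M$ modulo 1 in $(-\frac12,\frac12)$. We call the elements $\xi\in\mathbb Z_M$ *frequencies*. The functions $\delta\mapsto\langle\xi\delta\rangle$ will take the place of the weight coordinates of Section 3.

**DEFINITION 6.** A *rule* has the following data.

- *Discrete data:* an integer $0\le j\le s$, frequencies $\xi_1,\dots,\xi_s$, and vectors $\Delta_0,\dots,\Delta_{j-1}\in\frac1d\mathbb Z^s$ with $\|\Delta_i\|_\infty\le K^3$.
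- *Real data:* a vector $\theta\in\mathbb R^s$ and positive numbers $\tau_0,\dots,\tau_{j-1}$.

Given a pair $(\delta,\gamma)$, put $\phi=(\langle\xi_l\delta\rangle)_l$ and
$$L_i=\gamma-\theta\cdot\phi+\tau_i\,\Delta_i\cdot\phi .$$
The *verdict* of the rule is the sign of $L_i$ for the first $i<j$ with $|L_i|>2\tau_i$. If there is no such $i$, the verdict is the sign of $\gamma-\theta\cdot\phi$.

Negating the pair negates the verdict. All the tests share the same $\theta$, so a rule has at most $2s$ real parameters.

**PROPOSITION 3.** *For every $B\subseteq\mathbb Z_M$ and $\eta>0$ there is a set $T\subseteq B$ with $|T|\le d$ and the following property. If $|\langle\xi\delta\rangle|\le\eta$ for all $\delta\in T$, then $|\langle\xi\delta\rangle|\le4d\eta$ for all $\delta\in B$.*

*Proof.* Start with $T_0=\emptyset$. If $T_l$ fails, as witnessed by $\xi$ and $\delta\in B$, put $T_{l+1}=T_l\cup\{\delta\}$. Let $\Gamma_l$ be the set of frequencies $\xi'$ with $|\langle\xi'\delta'\rangle|\le(2d-l)\eta$ for all $\delta'\in T_l$.

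By the triangle inequality, $\Gamma_{l+1}$ and $\xi+\Gamma_{l+1}$ are disjoint subsets of $\Gamma_l$. Hence $|\Gamma_l|\le2^{d-l}$. Since $0\in\Gamma_l$ for $l\le2d$, the process cannot reach $l=d+1$. ∎

The next proposition is the main step. It is a form of Farkas' lemma for cycles of bounded length. Its Fourier step is a standard positivity argument of Bogolyubov type; see [23].

**PROPOSITION 4.** *For every finite acyclic set $B_0$ there is a rule whose verdict is positive on all of $B_0$.*

*Proof.* First lower every $\gamma$ by the same positive amount, small enough to preserve acyclicity. We undo this at the end. Put
$$W_i=Q^2d^{4(s-i)+2},\qquad \rho_i=\frac4{d^3W_i}.$$
Call frequencies *independent* if they satisfy no nontrivial integer relation with coefficients of absolute value at most $Q$. If $i$ frequencies are independent, then $(Q+1)^i\le M$, so $i\le s$.

We proceed in stages $i=0,1,\dots$. At the start of stage $i$ we have:

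- a set $B_i\subseteq B_0$, whose elements we write as $u=(\delta_u,\gamma_u)$;
- independent frequencies $\xi_1,\dots,\xi_i$ such that $\phi_u=(\langle\xi_l\delta_u\rangle)_{l\le i}$ satisfies $\|\phi_u\|_\infty\le\rho_i$ on $B_i$;
- a vector $\theta_{i-1}$ and a number $\tau_{i-1}>0$ with $\gamma_u-\theta_{i-1}\cdot\phi_u\ge-\tau_{i-1}$ on $B_i$.

Vectors are padded with zeros when coordinates are added. Initially $\theta_{-1}=0$ and $\tau_{-1}$ is large.

*Step 1: new prices.* Introduce $2i$ *artificial* elements, with $\phi_u=\pm K^{-2}e_l$ and $\gamma_u=\theta_{i-1}\cdot\phi_u+\tau_{i-1}$. Let $P$ be the set of points $(\alpha,\theta)\in\mathbb R^{1+i}$ such that
$$\alpha\ge0,\qquad \alpha\gamma_u-\theta\cdot\phi_u\ge-1\quad\text{for all }u\in B_i\text{ and all artificial }u .$$
This polyhedron has nonempty interior and contains $(1,\theta_{i-1})/\tau_{i-1}$. Its artificial constraints say that
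$$\|\theta-\alpha\theta_{i-1}\|_\infty\le K^2(1+\alpha\tau_{i-1}).\tag{4}$$

If $P$ is unbounded, then by (4) it has a recession direction $(1,\theta_i)$. This vector satisfies $\gamma_u-\theta_i\cdot\phi_u\ge0$ on $B_i$, and $\|\theta_i-\theta_{i-1}\|_\infty\le K^2\tau_{i-1}$. In this case we stop and put $j=i$.

Otherwise write the centroid of $P$ as $(1,\theta_i)/\tau_i$. We use Minkowski's inequality [3]: a nonnegative affine function on a convex body in $\mathbb R^m$ is at most $m+1$ times its value at the centroid. Applying it to $\alpha$, and then using (4), gives
$$\tau_i\le(s+2)\tau_{i-1},\qquad\|\theta_i-\theta_{i-1}\|_\infty\le dK^2\tau_{i-1}.\tag{5}$$
Put
$$B_{i+1}=\{u\in B_i:\ \gamma_u-\theta_i\cdot\phi_u\le4\tau_i\}.$$
Steps 2 and 3 find the frequency $\xi_{i+1}$ needed for the next stage.

*Step 2: a fractional cycle.* A *fractional cycle* is a vector $x\ge0$, indexed by $B_i$ and the artificial elements, with $\sum x_u\phi_u=0$. Its *mass* is $\sum x_u$ and its *loss* is $\sum x_u\gamma_u$.

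Let $u\in B_{i+1}$. The function $1+\alpha\gamma_u-\theta\cdot\phi_u$ is nonnegative on $P$ and at most 5 at the centroid, so it is at most $5(s+2)$ on $P$. Take a basic optimal dual solution for maximizing $\alpha\gamma_u-\theta\cdot\phi_u$ over $P$, and add 1 to its coordinate $u$. The result is a fractional cycle $x^u$ with $x^u_u\ge1$, mass at most $5(s+2)$, loss at most 0, and at most $s+2$ nonzero coordinates.

Let $(1,\theta^\circ)/\tau$ be a point of $P$ that maximizes $\alpha$. Duality likewise gives a fractional cycle $x^\circ$ with mass 1, loss at most $-\tau$, and at most $s+1$ nonzero coordinates. The quantity $\gamma_u-\theta_{i-1}\cdot\phi_u$ equals $\tau_{i-1}$ on artificial elements and is at least $-\tau_{i-1}$ on $B_i$. Since the loss of $x^\circ$ is negative, more than half of its mass lies on $B_i$.

Put $\tilde\gamma_u=\gamma_u-\theta^\circ\cdot\phi_u+\tau$, which is nonnegative. Every fractional cycle satisfies
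$$\sum x_u\tilde\gamma_u=\text{loss}+\tau\cdot\text{mass}.\tag{6}$$

Write $W=W_i$. Apply Proposition 3 with $\eta=1/W$ to the weights of $B_{i+1}$, and let $T\subseteq B_{i+1}$ contain one element for each chosen weight. Consider
$$x=8d^3W\,x^\circ+2dW\sum_{u\in T}x^u .$$
This fractional cycle has at most $d^2$ nonzero coordinates. Its mass is at most $9d^3W$, of which at least $4d^3W$ lies on $B_i$. By (6) and $10(s+2)\le d$,
$$\sum x_u\tilde\gamma_u\le d^3W\tau .\tag{7}$$

*Step 3: rounding fails only because of a new frequency.* Let $U=\{u\in B_i:x_u\ge4dQ\}$, which contains $T$. Put $\bar x_u=\lfloor x_u\rfloor$ on $U$ and $\bar x_u=0$ elsewhere. Define $h_u=W$ on $T$ and $h_u=2Q$ on $U\setminus T$. Then $\bar x_u\ge2dh_u$ on $U$, and
$$\Big\|\sum\bar x_u\phi_u\Big\|_\infty\le9d^3WK^{-2}+4d^3Q\rho_i\le\frac1{4sQ}.\tag{8}$$

Call a frequency $\xi$ *small* if $|\langle\xi\delta_u\rangle|\le1/h_u$ for all $u\in U$. By the choice of $T$, a small frequency satisfies $|\langle\xi\delta_u\rangle|\le4d/W=\rho_{i+1}$ on $B_{i+1}$. It therefore suffices to find a small $\xi$ such that $\xi_1,\dots,\xi_i,\xi$ are independent.

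Suppose that there is none. Then every small $\xi$ satisfies a relation $q\xi=\sum_lc_l\xi_l$ with $1\le q\le Q$ and $|c_l|\le Q$. For $u\in U$, the number $q\langle\xi\delta_u\rangle-c\cdot\phi_u$ is an integer of absolute value at most $\frac12+sQ\rho_i<1$, so it is zero. Now (8) gives $|\sum\bar x_u\langle\xi\delta_u\rangle|\le\frac14$. Writing $\bar\delta=\sum\bar x_u\delta_u$, we obtain
$$\cos(2\pi\xi\bar\delta/M)\ge0\quad\text{for every small }\xi .$$

For $u\in U$, let $Y_u$ be a sum of $2d$ uniform random integers from $[-h_u,h_u]$, all independent. Fourier inversion gives
$$\Pr\Big[\bar\delta+\sum Y_u\delta_u=0\Big]=\frac1M\sum_\xi\cos(2\pi\xi\bar\delta/M)\prod_{u\in U}D_u(\xi)^{2d},$$
where $D_u(\xi)$ is the average of $e^{2\pi\sqrt{-1}\,a\xi\delta_u/M}$ over the integers $|a|\le h_u$. This average is real. Summing the geometric series shows that $|D_u(\xi)|\le\frac14$ when $|\langle\xi\delta_u\rangle|>1/h_u$.

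In the sum over $\xi$, the term $\xi=0$ equals 1, and the terms of the other small frequencies are nonnegative. The remaining terms total at most $M4^{-2d}<1$ in absolute value. So the probability is positive.

Fix such an outcome and put $x^*=\bar x+Y$. This is an integer vector supported on $B_i$, with $0\le x^*\le2x$ and $\sum x_u^*\delta_u=0$. Also,
$$\|Y\|_1\le2d^2W+4d^3Q\le3d^2W .$$
The vector $\sum x_u^*\phi_u$ is integral, and its entries have absolute value at most $\frac14+3d^2W\rho_i<1$. Hence it is zero, and $x^*$ is a fractional cycle.

The mass of $x^*$ is at most $18d^3W\le K$ and at least $4d^3W-4d^3Q-3d^2W\ge3d^3W$. By (6) and (7), its loss is at most $2d^3W\tau-3d^3W\tau<0$. Thus $x^*$ lists the multiplicities of a bad cycle in $B_0$. This contradiction shows that $\xi_{i+1}$ exists.

*Step 4: the rule.* Every stage that does not stop adds an independent frequency, so the process stops with $j\le s$. Set the unused frequencies to zero and put $\theta=\theta_j$. By (5) and the bound at the last stage,
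$$\|\theta-\theta_i\|_\infty\le sd^{s+1}K^2\tau_i\le K^3\tau_i\qquad(0\le i<j).$$
Let $\Delta_i$ be $(\theta-\theta_i)/\tau_i$, rounded toward zero to multiples of $1/d$. Then $L_i$ differs from $\gamma-\theta_i\cdot\phi$ by at most $\tau_i$. It follows that:

- $L_i\ge-2\tau_i$ on $B_i$;
- $L_i>2\tau_i$ on $B_i\setminus B_{i+1}$;
- $\gamma-\theta\cdot\phi\ge0$ on $B_j$.

Restoring the original values of $\gamma$ makes all these inequalities strict. An element reaches test $i$ only if it lies in $B_i$, so every verdict is positive. ∎

### 4.4. COUNTING THE GREEDY POLICIES

A rule and a time $t$ assign a solution to every node of the formula, from the bottom up. At an AND node we take the union of the children's solutions. At an OR node we apply the rule to the weight and loss of the second child's solution minus those of the first. We keep the second solution if the verdict is negative, and the first otherwise. The resulting choice of one child at every OR node is called a *policy*.

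**PROPOSITION 5.** *All rules and all times together produce at most $2^{O(sd\log d)}$ policies.*

*Proof.* There are at most $(s+1)M^s(2dK^3+1)^{s^2}=2^{O(sd)}$ choices of discrete data. Fix one. The time and the real data form a point $\omega\in\mathbb R^p$, where $p=2s+1$. The comparison of two fixed solutions is decided by the signs of $p$ affine functions of $\omega$. Extend the procedure to all of $\mathbb R^p$ in any way that depends only on these signs.

We use the following form of the cutting lemma; compare [21]. Given a relatively open simplex in $\mathbb R^p$ and finitely many weighted affine functions, the simplex can be partitioned into $p^{O(p)}$ relatively open simplices. On each of them, the functions of nonconstant sign carry at most a fraction $1/(4p)$ of the weight.

To verify the dependence on $p$, note that the ranges $\{f:f(\omega)>0>f(\omega')\}$ have VC dimension $O(p)$. By the $\varepsilon$-net theorem [17], some $m=p^{O(1)}$ of the functions meet every range of relative weight above $1/(4p(p+1)^2)$. Cut the simplex by their zero sets and take the barycentric subdivision. There are $m^{O(p)}$ faces, each with at most $m+p+1$ facets, so there are $p^{O(p)}$ chains of faces and hence of simplices. A function of nonconstant sign on one of these simplices lies in the range of some ordered pair of its vertices. No such range meets the net, which gives the stated fraction.

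We now refine repeatedly, in the manner of prune and search [20]. Start with a simplex that contains one point $\omega$ for each policy. Call a node *settled* on a simplex if the policy in its subtree is constant there. A *frontier* node is an unsettled node whose children are settled. Frontier nodes are OR nodes, and their subtrees are disjoint. Put
$$\Phi=\sum_{u\text{ frontier}}4^{\operatorname{depth}(u)} .$$

Each frontier node $u$ compares two fixed solutions. Give each of its $p$ functions the weight $4^{\operatorname{depth}(u)}$, and apply the cutting lemma. On each new simplex, the old frontier nodes that remain unsettled contribute at most $\Phi/4$. Every other frontier node of the new simplex is a proper ancestor of an old frontier node. Their subtrees are disjoint, so these nodes also contribute at most $\Phi/4$.

Thus $\Phi$ at least halves in each round. Initially $\Phi\le8^d$, so after $3d+1$ rounds there is no frontier node and the policy is constant on each simplex. The number of simplices is $p^{O(pd)}=2^{O(sd\log d)}$. ∎

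### 4.5. COUNTING THE SOLUTIONS NEAR A POLICY

A *deviation* of a solution from a policy is an active OR node at which the two choose different children. The next proof is Gusfield's argument [16], applied to the number of deviations. Solutions are split as in the depth reduction of Valiant et al. [24].

**PROPOSITION 6.** *For a fixed policy and $J\ge2$, at most $2^{O(d\log J)}$ sample solutions have at most $J$ deviations.*

*Proof.* A *fragment* is either a solution of a node $u$ or a *$(u,v)$-context*. A context is obtained from a solution of $u$ in which $v$ is active by deleting the part below $v$. Deviations in the subtree of $v$, including $v$ itself, are not counted for it. The *type* of a fragment consists of $u$, of $v$ if present, and of its weight. There are $2^{O(d)}$ types.

A fragment is *optimal* at time $t$ if its loss is strictly less than that of every other fragment of its type. The times at which this holds form an open interval, and distinct fragments of one type have disjoint intervals. Let $f(J)$ be the largest number of fragments of one type that have at most $J$ deviations and are optimal at some time. Then $f(0)\le1$.

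Let $J\ge1$. A fragment with at most $J$ deviations splits into at most five fragments with at most $J/2$ deviations each. To see this, assume that it has more than $J/2$.

- For a solution of $u$, take a lowest active node $u'$ whose solution has more than $J/2$ deviations. The parts are the $(u,u')$-context and the solutions of the active children of $u'$. There are at most three.
- For a $(u,v)$-context, take the lowest node $u'$ on the path from $u$ to $v$ whose $(u',v)$-context has more than $J/2$ deviations. Let $u''$ be its child on the path. The parts are the $(u,u')$-context and the $(u'',v)$-context. If $u'$ is an AND node, we add the solution of its other child, split as in the first case.

Any part may be exchanged for another fragment of its type. So if the whole is optimal at time $t$, then so is every part.

Fix the types of the parts. A list of simultaneously optimal parts is determined by the part whose interval has the largest left endpoint, because the others must be optimal immediately to the right of that endpoint. Hence
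$$f(J)\le2^{O(d)}f(\lfloor J/2\rfloor).$$
Iterating this and summing over the $M$ weights at the root proves the proposition. ∎

*Proof of Theorem 2.* Let $y$ be a sample solution. Take $Z$ from Proposition 2, and apply Proposition 4 to the resulting acyclic set. Consider the policy of this rule at the time of $y$.

The greedy procedure assigns $y_u$ to every active node $u$ with no leaf of $Z$ below it. This follows by induction from the leaves, and only OR nodes need an argument. At such a node the active child supplies $y_u$. Replacing it by the solution of the other child is a move, whose verdict is positive. So $y_u$ is kept.

All deviations of $y$ are therefore ancestors of leaves of $Z$, and there are at most $J=4K^5d^3$ of them. By Propositions 5 and 6, the number of sample solutions is at most
$$2^{O(sd\log d)}\cdot2^{O(d\log K)}=2^{O(d^{3/2}\sqrt{\log d})}.$$
Since $d=O(\log N)$, the theorem follows. ∎

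## 5. Conclusions

For fixed nonnegative integer costs and benefits that are affine in one parameter, the worst-case number of changes of the optimal tree simplification is $\exp((\log N)^{3/2+o(1)})$. Thus linear motion, even with unit costs, does not guarantee a polynomial list of optimal simplifications. On the other hand, the dynamic program of [8, 9] cannot exhibit the worst behavior of general parametric path problems.

The exponent $3/2$ comes from a balance between two terms. Allowing $K^{O(1)}$ exceptional paths contributes about $\log N\log K$ to the logarithm of the count. The rest of the tree is governed by about $\log N/\log K$ multipliers, each contributing about $\log N$. The construction of Section 3 shows that this balance is essentially attained.

A factor $O(\log\log N)$ remains between the exponents in Theorems 1 and 2. It would also be useful to know the corresponding bounds when the viewpoint ranges over a region of two or three dimensions.

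## References

1. Alon, N.: Piercing d-intervals, *Discrete Comput. Geom.* **19** (1998), 333–334.
2. Behrend, F. A.: On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* **32** (1946), 331–332.
3. Bonnesen, T. and Fenchel, W.: *Theory of Convex Bodies*, BCS Associates, Moscow, ID, 1987.
4. Brent, R. P.: The parallel evaluation of general arithmetic expressions, *J. ACM* **21** (1974), 201–206.
5. Carlson, J. and Eppstein, D.: The weighted maximum-mean subtree and other bicriterion subtree problems, in *Proc. SWAT*, 2006; arXiv:cs/0503023.
6. Carstensen, P. J.: Complexity of some parametric integer and network programming problems, *Math. Programming* **26** (1983), 64–75.
7. Carstensen, P. J.: *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, PhD thesis, University of Michigan, 1983.
8. Cho, G. and Shaw, D. X.: A depth-first dynamic programming algorithm for the tree knapsack problem, *INFORMS J. Computing* **9** (1997), 431–438.
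9. Correa, C., Marsic, I. and Sun, X.: Exact and heuristic algorithms for dynamic tree simplification, *J. Math. Model. Algorithms* **4** (2005), 331–353.
10. Eben-Chaime, M.: Parametric solution for linear bicriteria knapsack models, *Management Sci.* **42** (1996), 1565–1575.
11. Eisner, M. J. and Severance, D. G.: Mathematical techniques for efficient record segmentation in large shared databases, *J. ACM* **23** (1976), 619–635.
12. Eppstein, D.: The parametric closure problem, *ACM Trans. Algorithms* **14** (2018); arXiv:1504.04073.
13. Erdős, P. and Rado, R.: Intersection theorems for systems of sets, *J. London Math. Soc.* **35** (1960), 85–90.
14. Erdős, P. and Sárközy, A.: Arithmetic progressions in subset sums, *Discrete Math.* **102** (1992), 249–264.
15. Gajjar, K. and Radhakrishnan, J.: Parametric shortest paths in planar graphs, in *Proc. FOCS*, 2019; arXiv:1811.05115.
16. Gusfield, D.: *Sensitivity Analysis for Combinatorial Optimization*, PhD thesis, University of California, Berkeley, 1980.
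17. Haussler, D. and Welzl, E.: ε-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987), 127–151.
18. Holzhauser, M. and Krumke, S. O.: An FPTAS for the parametric knapsack problem, *Inform. Process. Lett.* **126** (2017); arXiv:1701.07822.
19. Hrubeš, P. and Yehudayoff, A.: Shadows of Newton polytopes, in *Proc. CCC*, LIPIcs 200, 2021, 9:1–9:23.
20. Megiddo, N.: Linear programming in linear time when the dimension is fixed, *J. ACM* **31** (1984), 114–127.
21. Meiser, S.: Point location in arrangements of hyperplanes, *Inform. and Comput.* **106** (1993), 286–303.
22. Mulmuley, K. and Shah, P.: A lower bound for the shortest path problem, *J. Comput. System Sci.* **63** (2001), 253–267.
23. Tao, T. and Vu, V.: *Additive Combinatorics*, Cambridge University Press, 2006.
24. Valiant, L. G., Skyum, S., Berkowitz, S. and Rackoff, C.: Fast parallel computation of polynomials using few processors, *SIAM J. Comput.* **12** (1983), 641–644.
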